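# On the Value of Experience Replay in Policy Optimization: A Tight Trade-off Between Buffer Size, Dimension, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay spends memory in order to save interactions with the environment. We determine the best possible exchange rate. Consider a smooth policy class with $d$ parameters and bounded importance weights, and a learner whose memory can hold $B$ episodes of $d$ bits each. The minimax number of episodes needed to find a policy with gradient norm at most $\epsilon$ is
$$\widetilde\Theta\big(\epsilon^{-3}\min\{1,\sqrt{d/B}\}\big)$$
whenever $d\le 1/\epsilon$, $dB\le\epsilon^{-2}$, and $d,B$ exceed a power of $\log(1/\epsilon)$. This range covers every rate between $\epsilon^{-3}$ and $d\epsilon^{-2}$. In the worst case, a buffer therefore gives no polynomial gain until it holds more episodes than the policy has parameters, and beyond that point the gain is $\sqrt{B/d}$. The lower bound is unconditional: it allows unlimited computation and any encoding of past experience. Its proof extends memory–sample lower bounds from a single secret to a long chain of secrets that the learner uncovers while it runs.

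## 1 Introduction

Experience replay (ER) stores past interactions so that they can be used again [1], and the capacity of the buffer strongly affects performance [2]. Zheng, Xie and Feng [3] asked when and why ER helps policy optimization. They bounded the bias, variance and convergence rate of likelihood-ratio gradient estimators in terms of the buffer size. Upper bounds for particular estimators cannot show that a buffer is necessary, nor how much the best use of a buffer can achieve.

Later work identified two regimes for reaching $\|\nabla J(\theta)\|\le\epsilon$. Variance-reduced policy gradient needs $O(\epsilon^{-3})$ episodes and keeps only a few vectors [4, 5]. Montenegro et al. [6] reach $\widetilde O(\epsilon^{-2})$ episodes in fixed dimension by storing $\widetilde O(\epsilon^{-2})$ of them. Existing lower bounds do not explain this difference. Those of order $\epsilon^{-3}$ [7, 5] hold in oracle models, which limit how a sample may be inspected. The unrestricted bound of [8] has order $\epsilon^{-2}$, concerns global optimality, and does not involve memory. These results leave open whether a learner with no buffer can match full replay, and what a buffer of intermediate size is worth.

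We answer both questions. The gain $\sqrt{B/d}$ has a simple source. A buffer of $B$ episodes identifies a policy whose value is within about $\sqrt{d/B}$ of the best, and the remaining cost of variance-reduced ascent is proportional to that gap. Our main result is that no use of the same memory does better.

The proof builds on memory–sample lower bounds for learning [9, 10]. Garg, Kothari, Liu and Raz [11] conjectured the optimal memory bound for a single noisy parity, and two recent papers prove it [12, 13]. Hiding one secret is not enough here, because a learner with very little memory can follow gradients to a stationary point in polynomial time. The hard instance must let the learner make progress, and the proof must limit the speed of that progress while old data become useful. Known memory–query trade-offs for convex optimization [14, 15] concern exact gradient oracles and do not address this issue.

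Our contributions are as follows.

- **Lower bound.** Every learner of capacity $B$ needs $\widetilde\Omega(\epsilon^{-3}\min\{1,\sqrt{d/B}\})$ episodes, even with two actions and importance weights at most $3$. To our knowledge, this is the first proof that memory is necessary for the faster stationarity rates obtained with replay.
- **Matching upper bound.** A two-stage replay algorithm attains this rate.
- **Proof technique.** We bound the progress of a streaming learner along a chain of secrets. The informational costs of the secrets add in squares, which is what gives the correct dependence on $d$.

Section 2 sets up the problem. Section 3 bounds the information that a buffer can retain, and Section 4 gives the sample complexity. The proofs are in the appendices.

## 2 Problem Description

**Notation.** Let $L=\lceil\log_2(1/\epsilon)\rceil$, where $\epsilon$ is below a suitable constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$. The letter $C$ denotes a large constant that may change between occurrences. Norms are Euclidean or operator norms, $[k]=\{1,\dots,k\}$, and $x_+=\max\{x,0\}$.

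### 2.1 Markov Decision Process

A learner interacts with an unknown MDP in independent episodes of fixed length $H$. It knows a policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$. Let $J(\theta)$ be the expected total reward of an episode under $\pi_\theta$. The goal is an *$\epsilon$-stationary point*, that is, any $\theta\in\mathbb R^d$ with $\|\nabla J(\theta)\|\le\epsilon$.

### 2.2 Regularity Conditions

- **A.1** Rewards are bounded in absolute value by $U_r$. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $U_\Theta$ and is $L_\Theta$-Lipschitz in $\theta$.
- **A.2** For a known behavior policy $\pi_{\rm b}$, the importance weight $\prod_{h\le H}\pi_\theta(a_h|s_h)/\pi_{\rm b}(a_h|s_h)$ is always at most $U_f$.
- **A.3** An episode can be recorded in $d$ bits.

We treat $H,U_r,U_\Theta\ge1$ and $L_\Theta,U_f\ge2$ as constants. Condition A.1 is standard and is assumed in [3]. Condition A.2 says that old data never become stale. It is stronger than the variance condition of [6], so our lower bound also applies under that condition. Condition A.3 fixes the unit in which memory is measured.

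### 2.3 Learners with Bounded Memory

**Definition 1.** A learner has *capacity* $B$ if all that it keeps between episodes is a state $V\in\{0,1\}^{Bd}$. It may act arbitrarily within an episode. Its next state is any function of the current state, the episode, the episode number and a random seed drawn at the start. Its output is any function of the final state and the seed.

This definition covers all replay schedules, priorities and compressed buffers, as well as learned models and critics that fit in the memory. Let $N^*(\epsilon,d,B)$ be the least $N$ such that, for every policy class, some learner of capacity $B$ uses $N$ episodes and returns an $\epsilon$-stationary point with probability at least $2/3$ whenever A.1–A.3 hold.

### 2.4 A Two-Stage Replay Algorithm

For an episode $Z$ generated by $\pi_{\rm b}$, let $f(\theta;Z)$ be its importance-weighted return minus $\frac\epsilon2\sqrt{1+\|\theta\|^2}$. Step 3 below is the SARAH/SPIDER method [16, 17].

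> **Algorithm 1.** Set $q=\lceil C/\epsilon\rceil$ and $\Delta=C\min\{1,\sqrt{dL/B}\}$. All episodes are generated by $\pi_{\rm b}$.
>
> 1. **Collect.** Store $B$ episodes.
> 2. **Replay.** Let $\theta_1$ maximize the buffer average of $f$ over an $\epsilon$-net of the ball of radius $C/\epsilon$.
> 3. **Stream.** Run $\lceil q\Delta\rceil$ epochs of $q$ steps $\theta_{k+1}=\theta_k+\widehat g_k/(q\|\widehat g_k\|)$, using any unit direction if $\widehat g_k=0$. At the first step of an epoch, $\widehat g_k$ is the average of $\nabla f(\theta_k;Z)$ over $q^2$ new episodes. At the other steps, it is $\widehat g_{k-1}$ plus the average of $\nabla f(\theta_k;Z)-\nabla f(\theta_{k-1};Z)$ over $q$ new episodes.
> 4. **Output** the iterate at a uniformly random index chosen in advance.

## 3 Information Retained by a Bounded Buffer

### 3.1 Compression Adds Little Evidence About One Secret

Let $X$ be a finite set of secrets with uniform distribution $U$. Under a reference law $\mathbb Q$, the samples $Z_1,\dots,Z_N$ are independent, and each takes at most $2^{2n}$ values. Under $\mathbb P_x$ they are also independent, and $Z_\tau$ has density $1+\sigma M_\tau(x)$ relative to its reference law. Here $0<\sigma\le1$, and $M_\tau(x)\in[-1,1]$ is a function of $(Z_\tau,x)$. Assume that
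$$\mathbb E_{\mathbb Q}\big[(\mathbb E_{x\sim U}f(x)M_\tau(x))^2\big]\le2^{-n}\,\mathbb E_{x\sim U}f(x)^2\quad\text{for all }f:X\to\mathbb R.\tag{1}$$
A deterministic program reads the samples in order. Its state $V_\tau$ takes at most $2^{B'n}$ values, where $B'\ge1$ is an integer. Put $\Lambda(v,x)=\mathbb P_x(V_N=v)/\mathbb Q(V_N=v)$.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $\mu_0\le2^{n/4}U$ be a distribution on $X$, and let*
$$\max\{2,\log_2N,\sigma^2B'\}\le\ell\le n/C_1^2,\qquad\lambda=C_1\sigma\sqrt{B'\ell}.$$
*Then, for independent $V_N\sim\mathbb Q$ and $x\sim\mu_0$,*
$$\mathbb E(\Lambda-e^\lambda)_+\le2^{-\ell},\qquad\mathbb E(1-\lambda-\Lambda)_+\le2^{-\ell}.\tag{2}$$

So the state carries about as much evidence as $B'$ raw samples. For a single noisy parity, this is the memory scale established in [12, 13]. We give a proof because we need two-sided bounds, small values of $\lambda$, and nonuniform priors.

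### 3.2 A Chain of Secrets Must Be Uncovered in Order

Assume $L^{61}\le d\le B\le1/(d\epsilon^2)$, and set
$$n=\lfloor d/L^{11}\rfloor,\quad D=4nL^{10},\quad\eta=L^{16}\epsilon,\quad R=\lfloor10^{-6}n/(\eta^2D)\rfloor.$$
Let $T$ be the largest power of two that is at most $L^{-60}\epsilon^{-1}\sqrt{d/B}$. Since $\epsilon^{-1}\sqrt{d/B}\ge d$, we have $L/2\le T\le1/\epsilon$. Let $\nu(t)$ be the largest power of two dividing $t$.

Each *node* $t\in[T]$ has an independent uniform *key* $w_t\in\mathbb F_2^n$. Node $0$ has the public key $w_0=0$. Fix public codewords $\mathbf c_{t,x}\in\{\pm D^{-1/2}\}^D$ for $t\in[T]$ and $x\in\mathbb F_2^n$. Write $\mathbf c_t=\mathbf c_{t,w_t}$ for $t\in[T]$, and $\mathbf c_t=0$ otherwise.

The environment draws a uniform state
$$s=(\zeta_0,\zeta,j,e,\iota)\in\mathbb F_2^{L+1}\times\mathbb F_2^n\times\{0,1\}\times\{-1,0,1\}\times[D].$$
Define $\chi_{t,x}(s)=(-1)^{\langle\mathrm{bin}(t+1),\zeta_0\rangle+\langle x,\zeta\rangle}$, where $\mathrm{bin}$ is binary expansion. These functions are orthonormal and have mean zero. Node $t\in\{0,\dots,T\}$ contributes the signal
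$$m_t(s)=\mathbf 1\{t\equiv j\bmod2\}\,\chi_{t,w_t}(s)\cdot\begin{cases}\eta\,\nu(t),&e=0,\\ \eta D\,\mathbf c_{t+e}(\iota),&e=\pm1,\end{cases}$$
with $\nu(0)=0$. A learner who knows $w_t$ can use this signal to estimate the codewords of the two neighboring nodes.

We have $|m_t|\le\sigma_t:=\eta\max\{\nu(t),\sqrt D\}$, and
$$\Sigma:=\sum_{t\in[T]}\sigma_t^2\le\eta^2(2T^2+TD)\le3L^{-28}d/B.\tag{3}$$
In particular, $\eta T$ and $\eta\sqrt D$ are at most $2L^{-14}$.

The signals are added along the binary tree of dyadic intervals $G\subseteq[T]$. At a leaf, $m_{\{t\}}=m_t$. At an internal vertex, $m_G$ is the sum of its two children, clipped to $[-\Gamma_G,\Gamma_G]$, where $\Gamma_G=L(\sum_{t\in G}\sigma_t^2)^{1/2}$. A *sample* is a pair $(s,b)$, where the label $b\in\{\pm1\}$ has conditional mean
$$\bar m(s)=\tfrac18+m_0(s)+m_{[T]}(s)\in[-\tfrac12,\tfrac12].$$

**Theorem 1 (Sequential discovery).** *Suppose that a learner of capacity $B$ reads at most $TR/4$ independent samples and outputs a list of at most $L^5$ strings. Then the list contains $w_T$ with probability at most $2^{-n/C}$.*

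## 4 Sample Complexity of Experience Replay

**Theorem 2 (Upper bound).** *Assume A.1–A.2, $d\le1/\epsilon$ and $B\le\epsilon^{-2}$. With probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point after*
$$O\big(\epsilon^{-2}+\epsilon^{-3}\min\{1,\sqrt{dL/B}\}\big)$$
*episodes. It keeps $B$ episodes and $O(dL)$ further bits.*

**Theorem 3 (Lower bound).** *Let $L^{61}\le d\le1/\epsilon$ and $B\le1/(d\epsilon^2)$. There is a policy class with two actions, and a distribution over environments with $H=1$, such that:*

1. *A.1–A.3 hold, and every likelihood ratio between two policies in the class is at most $3$.*
2. *Every learner of capacity $B$ that uses at most $L^{-103}\epsilon^{-3}\min\{1,\sqrt{d/B}\}$ episodes returns an $\epsilon$-stationary point with probability at most $2\epsilon$.*

**Corollary 1 (Optimal trade-off).** *If $L^{61}\le d\le1/\epsilon$ and $L^2\le B\le1/(d\epsilon^2)$, then*
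$$N^*(\epsilon,d,B)=\widetilde\Theta\big(\epsilon^{-3}\min\{1,\sqrt{d/B}\}\big).$$

For the corollary, run Algorithm 1 with $\lfloor B/2\rfloor$ stored episodes. If $H>1$, pad the instances of Theorem 3 with steps that have one action and no reward.

**Remark 1.** Theorem 3 also holds in the discounted setting of [3], with transitions counted in place of episodes. Draw $(s,b)$ independently at every step and regard it as the state. The reward is then deterministic, the chain mixes in one step, and the policies are Lipschitz in total variation. The same proof applies to streaming stochastic optimization of bounded, Lipschitz, smooth losses, even when each sample reveals its entire loss function.

## 5 Discussion

**(i) Small buffers.** In the range of Theorem 3, $d^2$ bits of memory give no polynomial improvement on $\epsilon^{-3}$. For $d\le1/(L\epsilon)$, this conclusion also covers methods that maintain a full Fisher matrix or Hessian with $O(L)$ bits per entry.

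**(ii) Large buffers.** Within the range of Corollary 1, reducing the number of episodes by a factor $k$ requires capacity $\widetilde\Theta(dk^2)$. Staleness and slow mixing, the obstacles studied in [3], are absent from the hard instance. Better off-policy corrections therefore cannot remove this cost.

**(iii) Scope.** The results concern memory and samples in the worst case. Step 2 of Algorithm 1 takes time exponential in $d$, and we do not claim that a polynomial-time method attains the rate. We also do not determine $N^*$ when $dB>\epsilon^{-2}$. The logarithmic exponents have not been optimized.

## References

1. L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.
2. W. Fedus et al. Revisiting fundamentals of experience replay. *ICML*, 2020.
3. H. Zheng, W. Xie, M. B. Feng. On the convergence of experience replay in policy optimization: characterizing bias, variance, and finite-time convergence. arXiv:2110.08902.
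4. P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.
5. G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
6. A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.
7. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
8. L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
9. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
10. S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
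11. S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.
12. *An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.
13. *Sample–memory tradeoffs for one-pass learning with noisy labels.* arXiv:2612.50783.
14. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
15. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.
16. L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
17. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
18. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
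19. P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.
20. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
21. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
22. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

## Appendix A. Proof Sketch for Theorem 3

As in [18, 7], the objective has a long ascending path whose steps must be discovered one at a time. Here each step requires one key. The value gained along the path is held by $O(L)$ keys at a time, arranged as in a binary indexed tree [19]. This keeps the total signal energy $\Sigma$ small. A periodic parameterization, an idea also used in [20], rules out easy stationary points far from the origin. As a result, every stationary point reveals the last key.

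To limit the speed of discovery, we compare the environment with a *delayed* one, in which a node stays silent until the learner could have reached it. The two environments can be distinguished, so closeness in total variation is unavailable. We show instead that exponentially rare events in the delayed environment remain exponentially rare in the real one. The comparison has $O(L)$ steps, and each step changes only blocks that are disjoint in time. The binary decomposition and the composition of likelihood-ratio moments are adapted from differential privacy [21, 22].

## Appendix B. Proofs of Preliminary Results

We use the setting of Section 3.1. All probabilities are under $\mathbb Q$, and $\mathcal F_\tau$ is generated by $Z_1,\dots,Z_\tau$. By taking $C_1$ large, we may assume that $n$ is large and $N\le2^{n/100}$.

Write $\mu(f)=\mathbb E_{x\sim\mu}f(x)$ and $\langle f\rangle=\mu_0(f)$. A distribution $\mu$ is *$\ell$-flat* if $\mu\le2^\ell\mu_0$. If $\ell\le n/4$, its density relative to $U$ is at most $2^{n/2}$. Hence (1) gives
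$$\mathbb E[\mu(gM_\tau)^2\mid\mathcal F_{\tau-1}]\le2^{-n/2}\tag{4}$$
whenever such a $\mu$ and a function $g:X\to[-1,1]$ are $\mathcal F_{\tau-1}$-measurable.

We also use the following union bound. If events $E_\tau\in\mathcal F_\tau$ satisfy $\mathbb Q(E_\tau\mid\mathcal F_{\tau-1})\le2^{-n/4}$, then
$$\mathbb Q(\text{at least }k\text{ of them occur})\le(N2^{-n/4})^k\le2^{-nk/5}.\tag{5}$$

### B.1 Few Samples Correlate with a Flat Distribution

The next lemma is in the spirit of Chang's bound on large Fourier coefficients. Its proof uses Maurey's sampling method.

**Lemma 1.** *Let $1\le\ell\le n/4$ and $u_\tau=g_\tau M_\tau$, where $g_\tau:X\to[-1,1]$ is $\mathcal F_{\tau-1}$-measurable. With probability at least $1-2^{-n}$, every $\ell$-flat $\mu$ and every $I\subseteq[N]$ satisfy*
$$\sum_{\tau\in I}|\mu(u_\tau)|\le C_0\sqrt{\ell|I|},$$
*where $C_0$ is an absolute constant.*

*Proof.* Fix a power of two $\delta\in[1/(2\sqrt N),1]$. Put $m=\lceil32n/\delta^2\rceil$ and $k=\lceil5(\ell m/n+3)\rceil$. For a tuple in $X^m$ with empirical distribution $\widehat\mu$, let $E_\tau$ be the event that
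$$|\widehat\mu(u_\tau)|\ge\delta/2\quad\text{and}\quad\mathbb Q\big(|\widehat\mu(u_\tau)|\ge\delta/2\mid\mathcal F_{\tau-1}\big)\le2^{-n/4}.$$
Call the tuple *crowded* if at least $k$ of these events occur. By (5) and Markov's inequality, the crowded tuples have $\mu_0^{\otimes m}$-measure at most $2^{-\ell m-n}$, except with probability $2^{-2n}$.

Fix a stream for which this bound holds, and any $\ell$-flat $\mu$. Draw a tuple from $\mu^{\otimes m}$. It is crowded with probability at most $2^{-n}$. For any fixed $u:X\to[-1,1]$, Hoeffding's inequality gives $|\widehat\mu(u)-\mu(u)|<\delta/4$, except with probability $2^{-n}$.

Combining this with (4), the conditional probability in the definition of $E_\tau$ has mean, over the tuple, at most $2^{-n}+64N2^{-n/2}$. Markov's inequality and a union bound now give a tuple with three properties: it is not crowded, it approximates every realized $\mu(u_\tau)$ within $\delta/4$, and all $N$ conditional probabilities are at most $2^{-n/4}$.

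For this tuple, $|\mu(u_\tau)|\ge\delta$ implies $E_\tau$. So there are fewer than $k\le C\ell/\delta^2$ such times. Take a union bound over the at most $n$ values of $\delta$. The $i$-th largest value of $|\mu(u_\tau)|$ is then at most $C\sqrt{\ell/i}$, and summing proves the lemma. ∎

### B.2 Proof of Proposition 1

Put $\ell'=3\lambda+6\ell$. Since $\lambda\le C_1\ell$, we have $\ell'\le(3C_1+6)\ell\le n/4$.

**Truncation.** As in [10, 11], we discard paths on which the likelihood becomes too large. Set $\Lambda_0=\bar\Lambda_0=1$ and
$$\bar\Lambda_\tau=\mathbb E[\Lambda_{\tau-1}(1+\sigma M_\tau)\mid V_\tau],\qquad\Lambda_\tau=\min\{\bar\Lambda_\tau,e^\lambda\}.$$
These are functions of $(V_\tau,x)$. We have $\Lambda_N\le\Lambda$, and $\mathbb E\langle\Lambda-\Lambda_N\rangle$ equals the total truncated mass $\sum_\tau\mathbb E\langle\bar\Lambda_\tau-\Lambda_\tau\rangle$.

We claim that for every $t\le N$ and every $\phi=\phi(V_t,x)\in[0,1]$,
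$$\mathbb E\langle\phi\bar\Lambda_t\rangle\le e^\lambda\mathbb E\langle\phi\rangle+4Ne^{2\lambda}2^{-\ell'}.\tag{6}$$
Taking $\phi=\mathbf 1\{\bar\Lambda_t>e^\lambda\}$ and summing over $t$ bounds the truncated mass by $4N^22^{-6\ell}\le2^{-\ell-1}$. This gives the first inequality of (2).

**A backward process.** To prove (6), set $\rho=80\sigma$ and $\vartheta=\lambda/(60\sigma B')$. For large $C_1$ we have $\rho\le\vartheta$. We construct scalars $W_\tau$ and functions $\psi_\tau$ on $X$, all with values in $[0,e^{\lambda/2}]$, starting from $W_t=1$ and $\psi_t=1$. For $\tau=t,\dots,1$, let $f=\phi\psi_\tau\Lambda_{\tau-1}$ and proceed as follows. To *halt* means to set $W_{\tau-1},\dots,W_0$ to zero.

1. If $\langle f\rangle<e^{3\lambda/2}2^{-\ell'}$, halt. Otherwise $\mu=f\mu_0/\langle f\rangle$ is $\ell'$-flat. Put $r=\mu(M_\tau)$.
2. If $r\le\vartheta$, set $\psi_{\tau-1}=\psi_\tau$ and $W_{\tau-1}=W_\tau(1+\sigma r)$.
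3. If $r>\vartheta$, *mark* the time $\tau$ and set
$$\psi_{\tau-1}=\psi_\tau\frac{1+\rho M_\tau}{1+\rho\vartheta/2},\qquad W_{\tau-1}=W_\tau\frac{(1+\sigma r)(1+\rho\vartheta/2)}{1+\rho r}.$$
Then replace by zero all entries of $\psi_{\tau-1}$ that exceed $e^{\lambda/2}$. This case occurs only when $\rho\le\vartheta<1$.
4. If $W_{\tau-1}>e^{\lambda/2}$, halt.

The triple $(\phi,W_\tau,\psi_\tau)$ is determined by $V_\tau,Z_{\tau+1},\dots,Z_t$. Therefore
$$\mathbb E[W_\tau\langle\phi\psi_\tau\bar\Lambda_\tau\rangle]=\mathbb E[W_\tau\langle f(1+\sigma M_\tau)\rangle].$$
Without halting or zeroing, the quantity inside the right-hand expectation equals $W_{\tau-1}\langle\phi\psi_{\tau-1}\Lambda_{\tau-1}\rangle$. Call the amount removed by halting or zeroing the *loss* of the step. It never exceeds $2e^{2\lambda}$.

Since $\Lambda_{\tau-1}\le\bar\Lambda_{\tau-1}$ and $W_0\psi_0\le e^\lambda$, the left side of (6) is at most $e^\lambda\mathbb E\langle\phi\rangle$ plus the expected total loss. As $2^{1-n}\le2^{-\ell'}$, it suffices to show that, with probability at least $1-2^{1-n}$, every loss is at most $2e^{2\lambda}2^{-\ell'}$. This bound is immediate for rule 1.

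**Rule 4 is rarely used.** Call $\tau$ a *hit* if $|r|>1/N$. A *description* consists of a value of $V_t$, a set of $k$ marked times, and the samples at those times. There are at most $2^{(B'+3k)n}$ descriptions with $k$ marks.

A fixed description determines all the functions $\phi\psi_\tau$. The corresponding distribution $\mu$ is then $\mathcal F_{\tau-1}$-measurable. By (4), the event that the step passes rule 1 and is a hit has conditional probability at most $N^22^{-n/2}\le2^{-n/4}$. By (5), except with probability $2^{-n}$, every description with $k$ marks has at most
$$5(B'+4k+2)\le15B'+20k\tag{7}$$
hits. This applies to every initial segment of the backward process.

In rule 3, the ratio $(1+\sigma r)/(1+\rho r)$ decreases in $r$, so $W$ is multiplied by at most $\exp(\sigma\vartheta-\rho\vartheta/4)$. Thus a step adds at most $\sigma\min\{r_+,\vartheta\}$ to $\ln W$, and a mark subtracts a further $\rho\vartheta/4$. After $k$ marks,
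$$\ln W\le\sigma+\sigma\vartheta(15B'+20k)-k\rho\vartheta/4=\sigma+\lambda/4\le\lambda/2.$$

**Zeroing loses little.** Suppose that $x$ is zeroed when the set of marks is $I$, with $|I|=k$. Taking logarithms gives
$$\sum_{\tau\in I}M_\tau(x)>\frac\lambda{2\rho}+\frac{k\vartheta}4\ge C_1\sqrt{k\ell/9600}\ge C_0\sqrt{k\ell'},$$
where the last step holds for large $C_1$. On the event of Lemma 1 with $g_\tau=1$, the set of such $x$ has $\mu_0$-measure below $2^{-\ell'}$. Otherwise, conditioning $\mu_0$ on that set would contradict the lemma. The loss is therefore at most $2e^{2\lambda}2^{-\ell'}$, which proves (6).

**The second inequality.** We may assume $\lambda<1$. Then $\Lambda_\tau\le e$ and $\ell'\le8\ell$. For $\phi=\phi(V_N,x)\in[0,1]$, telescoping gives
$$\mathbb E\langle\phi\Lambda\rangle\ge\mathbb E\langle\phi\rangle+\sigma\sum_\tau\mathbb E\langle\phi\Lambda_{\tau-1}M_\tau\rangle-2^{-\ell-1}.$$
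Put $u_\tau=\Lambda_{\tau-1}M_\tau/e$. When $\langle\phi\rangle\ge2^{-\ell'}$, the distribution $\mu=\phi\mu_0/\langle\phi\rangle$ is $\ell'$-flat. Apply Lemma 1 and the count (7) with $k=0$. Except with probability $2^{1-n}$,
$$e\sigma\sum_\tau|\mu(u_\tau)|\le e\sigma\big(1+C_0\sqrt{15B'\ell'}\big)\le\lambda.$$
The remaining cases contribute at most $eN(2^{-\ell'}+2^{1-n})\le2^{-\ell-1}$. Hence $\mathbb E\langle\phi\Lambda\rangle\ge(1-\lambda)\mathbb E\langle\phi\rangle-2^{-\ell}$. Take $\phi=\mathbf 1\{\Lambda<1-\lambda\}$. ∎

## Appendix C. Proofs of Main Theorems

### C.1 Proof of Theorem 1

Fix the learner's seed. Its memory has at most $B'n$ bits, where $B'=\lceil Bd/n\rceil\le3BL^{11}$. We may assume that it reads exactly $TR/4\le\epsilon^{-3}$ samples. Divide them into $T/4$ *rounds* of length $R$.

**Intermediate environments.** To *silence* node $t$ in a round, replace $\chi_{t,w_t}(s)$ in each sample by a new, unobserved, uniform sign. Since $|m_t(s)|$ does not depend on the keys, the law of a silent signal does not depend on them either.

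In the *delayed environment*, all nodes in $(2k-2,T]$ are silent in round $k$. There, the state at the start of round $k$ depends only on keys with index at most $2k-3$.

Decompose $(2k-2,T]$ into maximal dyadic intervals. Their sizes are at least $2$ and increase strictly from left to right. The rounds in which a given interval $G$ occurs are consecutive. Starting from the real environment, process the sizes $T,T/2,\dots,2$ in this order. For each size, make two changes.

- **Boundary change.** In every round that has an interval $G$ of this size, silence $\min G$. Each such round is one *block*, with node set $\{\min G\}$ and amplitude $\Gamma=\eta\sqrt D$. This amplitude equals $\sigma_{\min G}$ because $\min G$ is odd.
- **Interior change.** Silence $G\setminus\{\min G\}$ in the same rounds. All rounds belonging to one $G$ form a single block, with this node set and amplitude $\Gamma=\Gamma_G$.

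During an interior block, the two adjacent nodes are already silent: $\min G$ by the boundary change, and $\max G+1$, if it exists, because it lies in a larger interval.

After $h_*=2\log_2T$ changes we reach the delayed environment. Number the resulting laws in reverse order, so that $\mathbb W_0$ is delayed and $\mathbb W_{h_*}$ is real. The blocks of one change are disjoint in time, and their amplitudes satisfy
$$\sum\Gamma^2\le L^2\Sigma.\tag{8}$$

Fix a block, or an initial part of one. Fix the learner's state at its start and all keys outside its node set. Let $x$ denote the remaining keys. Let $P_x$ and $Q_x$ be the laws of the state at the end of the block before and after silencing, and put $\Lambda_x=P_x/Q_x$. Set
$$\alpha=2h_*\le4L,\qquad\ell_1=\lfloor n/C_1^2\rfloor,\qquad\beta=2^{-\ell_1/2}.$$

**Lemma 2.** *For all $x$ outside an exceptional set of uniform measure at most $\beta$, there is a set of* regular *final states such that*
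$$P_x(\text{not regular})\le\beta,\qquad\mathbb E_{Q_x}[\Lambda_x^\alpha\mathbf 1_{\rm regular}]\le\exp(C\alpha^2\Gamma^2B'L).$$

The proof is in Appendix D.1. By (3) and (8), the product of these moment bounds over the blocks of one change is at most $\mathcal M:=\exp(Cn/L)$.

**Rare events remain rare.** Call an event *rare* if it is determined by $(w,V_\tau)$ for some $\tau$ and has $\mathbb W_0$-probability at most $\beta$. Let $p_h$ be the maximum of $\beta$ and the $\mathbb W_h$-probabilities of all rare events. Then $p_0=\beta$.

Fix a rare event $A$ at time $\tau$. Consider the blocks on which $\mathbb W_h$ and $\mathbb W_{h+1}$ differ, cut off at $\tau$. There are $I\le T$ of them. Let $E_i$ be the event that the keys of block $i$ are exceptional. Under $\mathbb W_0$, these keys are uniform and independent of the other keys and of the state at the start of the block. Hence $E_i$ is rare.

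Let $\mathcal G_i$ be the event that the first $i$ blocks have nonexceptional keys and regular final states. Given $w$, record the states only at block endpoints and at time $\tau$. The likelihood ratio of this record is the product of the block ratios. By successive conditioning, the product over the first $i$ blocks has $\alpha$-th moment at most $\mathcal M$ on $\mathcal G_i$. Hölder's inequality therefore gives
$$\mathbb W_{h+1}(A\cap\mathcal G_I)\le\mathcal M^{1/\alpha}p_h^{1-1/\alpha},\qquad\mathbb W_{h+1}(E_i\cap\mathcal G_{i-1})\le\mathcal M^{1/\alpha}p_h^{1-1/\alpha}.$$

If $\mathcal G_I$ fails, the first failure is either some $E_i\cap\mathcal G_{i-1}$, or an irregular state with nonexceptional keys. The latter has probability at most $\beta$ per block. Thus
$$p_{h+1}\le(T+1)\mathcal M^{1/\alpha}p_h^{1-1/\alpha}+T\beta\le3T(\mathcal M/\beta)^{1/\alpha}p_h.$$
Since $n\ge L^{50}$, iterating gives
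$$p_{h_*}\le(3T)^{h_*}\sqrt{\mathcal M\beta}\le2^{-n/C}.$$

Under $\mathbb W_0$, the final state is independent of $w_T$. The output list then contains $w_T$ with probability at most $L^52^{-n}\le\beta$. This event is rare, so its real probability is at most $p_{h_*}$. ∎

### C.2 Proof of Theorem 2

Constants in this proof may depend on $H,U_r,U_\Theta,L_\Theta,U_f$. By A.1–A.2, the importance-weighted return is bounded and unbiased for $J$. Moreover, $\nabla f(\cdot;Z)$ is bounded by some constant $G\ge1$ and is $G$-Lipschitz.

Put $\widetilde J=\mathbb Ef=J-\frac\epsilon2\sqrt{1+\|\theta\|^2}$. Its maximum is attained within distance $C/\epsilon$ of the origin. The net can be chosen with $\exp(CdL)$ points. Hoeffding's inequality, a union bound and boundedness give
$$\max\widetilde J-\widetilde J(\theta_1)\le\Delta$$
with probability at least $0.9$. Condition on such a $\theta_1$.

Within an epoch, $e_k=\widehat g_k-\nabla\widetilde J(\theta_k)$ is a sum of martingale differences. Hence
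$$\mathbb E\|e_k\|^2\le\frac{G^2}{q^2}+q\cdot\frac{G^2q^{-2}}q=\frac{2G^2}{q^2}.$$
Smoothness gives
$$\widetilde J(\theta_{k+1})-\widetilde J(\theta_k)\ge\frac{\|\nabla\widetilde J(\theta_k)\|-2\|e_k\|}q-\frac G{2q^2}.$$
Summing over the $q\lceil q\Delta\rceil$ steps shows that the output $\widehat\theta$ satisfies $\mathbb E\|\nabla\widetilde J(\widehat\theta)\|\le5G/q\le\epsilon/20$.

Rounding each stored vector to Euclidean accuracy $q^{-4}$ adds $O(q^{-2})$ to this bound. Indeed, an epoch contains $O(q^2)$ roundings, and all gradient differences are evaluated at the rounded iterates. The stored vectors have norms polynomial in $q$, so $O(dL)$ bits suffice.

By Markov's inequality, $\|\nabla\widetilde J(\widehat\theta)\|\le\epsilon/2$ with conditional probability at least $0.8$. In that case $\|\nabla J(\widehat\theta)\|\le\epsilon$. The number of episodes is at most $B+2q^2\lceil q\Delta\rceil$. ∎

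### C.3 Proof of Theorem 3

If $B<d$, increase the capacity to $d$. We may therefore use the parameters of Section 3.2. Write $m^{\rm lin}=\frac18+\sum_{t=0}^Tm_t$ for the unclipped signal. The next lemma is proved in Appendix D.2.

**Lemma 3.** *There are codewords $\mathbf c_{t,x}$ and a smooth function $h_\theta(s)$, both independent of the keys, with the following properties.*

1. *$|h_\theta(s)|$, $\|\nabla h_\theta(s)\|$ and $\|\nabla^2h_\theta(s)\|$ are at most $1/2$.*
2. *Each $\theta\in\mathbb R^d$ determines a list of at most $L^5$ strings. For every choice of keys, the list contains $w_T$ whenever $\|\nabla\mathbb E_s[h_\theta m^{\rm lin}]\|\le2\epsilon$.*

Let the actions be $a\in\{\pm1\}$, let the reward be $ab$, and set
$$\pi_\theta(a|s)=\tfrac12(1+ah_\theta(s)).$$
Then $J(\theta)=\mathbb E_s[h_\theta\bar m]$. Action probabilities lie in $[1/4,3/4]$. The score has norm at most $1$ and is $2$-Lipschitz. An episode takes $n+O(L)\le d$ bits. Thus part 1 of the theorem holds, with $\pi_{\rm b}$ uniform. An episode reveals no more than the sample $(s,b)$.

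It remains to account for clipping. Fix $s$ with $\zeta\ne0$, and condition on the keys whose index has parity different from $j$. The signals $m_1(s),\dots,m_T(s)$ are then independent and symmetric. By Hoeffding's inequality, some clipping occurs with probability at most $2Te^{-L^2/2}$. Hence
$$\mathbb E_w\mathbb E_s|\bar m-m^{\rm lin}|\le(T+1)\big(2Te^{-L^2/2}+2^{-n}\big)\le\epsilon^2.$$
With probability at least $1-\epsilon$ over the keys, the inner expectation is at most $\epsilon$. For such keys, Lemma 3 shows that the list of every $\epsilon$-stationary point of $J$ contains $w_T$.

By Theorem 1, a learner using at most $TR/4$ episodes succeeds with probability at most $\epsilon+2^{-n/C}\le2\epsilon$. Finally, $TR/4\ge L^{-103}\epsilon^{-3}\sqrt{d/B}$. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 2

**Step 1: Interior blocks.** After silencing, the samples do not depend on $x$, because the adjacent nodes are silent. Let $q(s,b)\ge1/2$ be the density of one such sample relative to the uniform law. Restoring the block's nodes adds $b\,\Delta_s(x)$ to this density. Since clipping is $1$-Lipschitz, $|\Delta_s|\le2\Gamma$.

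Fix all components of $s$ except $\zeta$. Draw $x$ uniformly, and condition on its keys of parity different from $j$. For two distinct nonzero values of $\zeta$, the two vectors of restored signs are independent and uniform. The corresponding functions $\Delta_s$ therefore have mean zero and are orthogonal in $L^2(U)$. Bessel's inequality, with Cauchy–Schwarz for $\zeta=0$, gives
$$\mathbb E_s(\mathbb E_Uf\Delta_s)^2\le8\Gamma^22^{-n}\mathbb E_Uf^2.$$
Thus (1) holds with $\sigma=4\Gamma\le1$ and $M=b\Delta_s/(\sigma q)\in[-1,1]$. Proposition 1 applies.

**Step 2: Boundary blocks.** Let $t$ be the block's node. Let $Y$ consist of the bits $j$ of all samples in the block, together with the complete samples for which $j\not\equiv t\pmod2$. Given $x$, the law of $Y$ is the same before and after silencing. Given $Y$, the remaining samples satisfy the conclusions of Step 1, because the neighbors of $t$ contribute nothing to them.

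We check that $Y$ reveals little about $x$. Changing $x$ changes the density of a sample in $Y$ by a relative amount at most $\delta_0=4\eta\sqrt D$. The log-likelihood ratio of any candidate key to the true key is therefore a sum of at most $R$ independent terms in $[-\delta_0,\delta_0]$, each with mean in $[-\delta_0^2,0]$. By Hoeffding's inequality and a union bound, except with probability $2^{-n}$, all $2^n$ of these sums have absolute value at most
$$R\delta_0^2+2\delta_0\sqrt{Rn}\le n/100.$$
On this event, the posterior of $x$ is at most $2^{n/8}$ times its prior.

**Step 3: Individual keys.** Put $\delta=4C_1\Gamma\sqrt{B'}\ge\epsilon$, $\lambda_\ell=\delta\sqrt\ell$ and $\ell_0=\lceil20L+100\alpha^2\delta^2\rceil$. By (3) and (8), $\ell_0\le\ell_1$. For an integer $\ell\in[\ell_0,\ell_1]$, consider
$$\mathbb E_{Q_x}(\Lambda_x-e^{\lambda_\ell})_+\qquad\text{and}\qquad\mathbb E_{Q_x}(1-\lambda_\ell-\Lambda_x)_+.\tag{9}$$
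Each has mean at most $2^{1-\ell}$ under every prior bounded by $2^{n/8}U$. For interior blocks this is Proposition 1. For boundary blocks, apply the proposition given $Y$, using Step 2. Both quantities are at most $1$ and are jointly convex in $(P_x,Q_x)$, so averaging out $Y$ cannot increase them.

It follows that each quantity in (9) exceeds $2^{1-\ell}$ on a set of measure below $2^{-n/8}$. Otherwise, the uniform prior on that set would give a contradiction. Define the exceptional set as the union of these sets over $\ell$. Its measure is at most $2n2^{-n/8}\le\beta$.

**Step 4: Moments.** For nonexceptional $x$, the bounds on (9) imply
$$P_x(\Lambda_x>e^{2\lambda_\ell})\le4\epsilon^{-1}2^{-\ell},\qquad Q_x(\Lambda_x<1-2\lambda_\ell)\le2\epsilon^{-1}2^{-\ell}.\tag{10}$$
Call a state regular if $\Lambda_x\le e^{2\lambda_{\ell_1}}$. Then irregular states have $P_x$-probability at most $\beta$.

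Write $\lambda=\lambda_{\ell_0}$. The regular states with $\Lambda_x>e^{2\lambda}$ contribute at most
$$\sum_{\ell>\ell_0}e^{2\alpha\delta\sqrt\ell}\,8\epsilon^{-1}2^{-\ell}\le C\epsilon^9$$
to $\mathbb E_{Q_x}\Lambda_x^\alpha$, because $2\alpha\delta\sqrt\ell\le\ell/5$.

If $\alpha\lambda\ge1$, then $\alpha^2\delta^2L\ge1/C$. The required moment is at most $e^{2\alpha\lambda}+C\epsilon^9\le\exp(C\alpha^2\delta^2L)$.

If $\alpha\lambda<1$, then $\ell_0\le CL$. Put $\Psi(z)=z^\alpha-1-\alpha(z-1)$. Since $\mathbb E_{Q_x}\Lambda_x=1$ and $\Lambda_x>1$ on irregular states,
$$\mathbb E_{Q_x}[\Lambda_x^\alpha\mathbf 1_{\rm regular}]\le1+\mathbb E_{Q_x}[\Psi(\Lambda_x)\mathbf 1_{\rm regular}].$$
On $[1-2\lambda,e^{2\lambda}]$, Taylor's theorem gives $\Psi\le C\alpha^2\lambda^2$. Below this interval $\Psi\le\alpha$, and above it $\Psi(z)\le z^\alpha$. By (10), the moment is at most
$$1+C\alpha^2\delta^2L+C\epsilon^9\le\exp(C\alpha^2\delta^2L).\qquad∎$$

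### D.2 Proof of Lemma 3

**Step 1: A frame and a code.** For $d'=CD\le d-2$, there are vectors $v_1,\dots,v_{d'}\in\mathbb R^D$ such that, for all $z\in\mathbb R^D$:

- **(F1)** $\frac1{d'}\sum_i\langle v_i,z\rangle^2\le4\|z\|^2$.
- **(F2)** At most $d'/6$ indices satisfy $|\langle v_i,z\rangle|<\|z\|/10$.
- **(F3)** $\|v_i\|^2\le4D$ and $\|v_i\|_\infty\le L$ for every $i$.

Independent standard Gaussian vectors have these properties with positive probability. The Gaussian operator-norm bound gives (F1), and tail bounds give (F3). Property (F2) follows from the Vapnik–Chervonenkis uniform law, since the slabs involved have Gaussian measure below $0.08$ and form a class of VC dimension $O(D)$.

Next, choose the $T2^n\le2^{2n}$ codewords one at a time, so that
$$|\langle\mathbf c,v_i\rangle|\le L\ \text{ for all }i,\qquad|\langle\mathbf c,\mathbf c'\rangle|\le L^{-5}\ \text{ for distinct codewords}.\tag{11}$$
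By Hoeffding's inequality, a random candidate fails with probability at most $2d'e^{-L^2/8}+2^{2n+1}e^{-2n}<1$.

Suppose that $\|y\|\le CL^2$ and that $k$ codewords have inner product at least $0.2$ with $y$. Then $0.2k\le\|y\|\sqrt{k+k^2L^{-5}}$, so
$$k=O(L^4).\tag{12}$$

**Step 2: The path.** Fix the following smooth functions with values in $[0,1]$.

- $\varsigma$ is nondecreasing, equals $0$ below $-1$ and $1$ above $1$, and satisfies $\sum_{p\in\mathbb Z}\varsigma'(u-p)=1$. For example, let $\varsigma'$ be a mollified indicator of $[-1/2,1/2]$.
- $\omega$ equals $1$ on $[0,1]$ and is supported in $(-1,2)$.
- $\tilde g$ is nondecreasing and equals $0$ below $0.2$ and $1$ above $0.3$.
- $g$ is nondecreasing and equals $0$ below $0.4$ and $1$ above $0.5$.

For $p\in\mathbb Z$, let $t(p)\in\{0,\dots,T\}$ be the distance from $p$ to $2T\mathbb Z$. For $p\notin T\mathbb Z$ we have $\nu(p)=\nu(t(p))$, and we set
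$$\alpha_p(u)=2\nu(p)\big[\varsigma(u-p)-\varsigma(u-p-\nu(p))\big]\ge0.$$
Set $\alpha_p=0$ for $p\in T\mathbb Z$. For $p'=p\pm1$, put $\omega_{pp'}(u)=\omega(u-\min\{p,p'\})$. Let $F_0$ be the $2T$-periodic function with $F_0(0)=0$ and
$$F_0'(u)=-1+2T\sum_{p\in2T\mathbb Z}\varsigma'(u-p).$$

For $y\in\mathbb R^D$, write $o_t=\langle\mathbf c_t,y\rangle$, $g_p=g(o_{t(p)})$ and $\tilde g_p=\tilde g(o_{t(p)})$. When $t(p)=0$, set $g_p=\tilde g_p=1$ instead. With $\kappa=L^{-3}$, define
$$F(u,y)=\underbrace{F_0(u)-\tfrac\kappa2\|y\|^2}_{F^{\rm pub}(u,y)}+\sum_p\alpha_p(u)g_p+\kappa\sum_p\sum_{p'=p\pm1}\omega_{pp'}(u)\,\tilde g_p\,o_{t(p')}.\tag{13}$$
At a given $u$, at most two functions $\alpha_p$ are nonzero for each value of $\nu(p)$, and at most six of the $\omega_{pp'}$ are nonzero. So at most $3L$ nodes of $[T]$ appear in (13). We call them *active*.

**Step 3: Periodic parameters.** Fix two smooth $16$-periodic functions.

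- $\mathrm{pl}$ is even, satisfies $\mathrm{pl}(\xi+8)=-\mathrm{pl}(\xi)$, equals $1$ on $[-1,1]$, is nonincreasing on $[0,8]$, and has negative derivative on $[2,6]$.
- $\mathrm{saw}(\xi)=\xi$ for $|\xi|\le2$, and $\mathrm{saw}(\xi)=0$ for $3\le|\xi|\le8$.

The parameters are $(u^+,u^-,\theta_1,\dots,\theta_{d'})$, and any further coordinates are unused. Put $\xi_i=\sqrt{d'}\theta_i$ and
$$y^+=\frac{L^2}{d'}\sum_i\mathrm{saw}(\xi_i)v_i,\qquad y^-=\frac{L^2}{d'}\sum_i\mathrm{saw}(\xi_i+8)v_i,$$
$$\Phi(\theta)=\frac1{d'}\sum_i\mathrm{pl}(\xi_i)+\eta F(u^+,y^+)-\eta F(u^-,y^-).$$
By (F1), $\|y^\pm\|\le CL^2$. Define $\Phi^{\rm pub}$ in the same way, with $F^{\rm pub}$ in place of $F$.

**Step 4: The function $h_\theta$.** Let $\mathbf e_\iota$ be the $\iota$-th basis vector of $\mathbb R^D$. For $e'=\pm1$, define
$$A_{t,x}(s)=\frac6{\nu(t)}\mathbf 1\{t\equiv j,\ e=0\}\chi_{t,x}(s),\qquad\mathbf A^{e'}_{t,x}(s)=6\,\mathbf 1\{t\equiv j,\ e=e'\}\chi_{t,x}(s)\,\mathbf e_\iota,$$
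where congruences are modulo $2$ and the first definition is used only for $t\ge1$. Orthonormality gives
$$\mathbb E_s[m^{\rm lin}A_{t,x}]=\eta\mathbf 1\{x=w_t\},\qquad\mathbb E_s[m^{\rm lin}\mathbf A^{e'}_{t,x}]=\eta\mathbf 1\{x=w_t\}\,\mathbf c_{t+e'}.$$
Set
$$f_s(u,y)=\sum_{p,x}\Big[\alpha_p(u)\,g(\langle\mathbf c_{t(p),x},y\rangle)A_{t(p),x}(s)+\kappa\sum_{p'=p\pm1}\omega_{pp'}(u)\,\tilde g(\langle\mathbf c_{t(p),x},y\rangle)\big\langle\mathbf A^{t(p')-t(p)}_{t(p),x}(s),y\big\rangle\Big].$$
When $t(p)=0$, keep only $x=0$, omit the first summand, and replace the factor $\tilde g$ by $1$. Finally, let
$$h_\theta(s)=L^{-12}\big[8\Phi^{\rm pub}(\theta)+f_s(u^+,y^+)-f_s(u^-,y^-)\big].$$
This function does not depend on the keys, and
$$\mathbb E_s[h_\theta m^{\rm lin}]=L^{-12}\Phi(\theta).\tag{14}$$

We now prove part 1. Let $z$ be a codeword or a basis vector. By (F1), the function $\theta\mapsto\langle z,y^\pm\rangle$ has value and gradient $O(L^2)$. Its Hessian is diagonal, with entries $O(L^3)$ by (F3) and (11). Hence each summand of $f_s$ has value, gradient and Hessian $O(L^6)$.

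By (12), only $O(L^5)$ summands contribute at any point. The function $\Phi^{\rm pub}$ has value, gradient and Hessian $O(1)$, by (F1), (F3) and $\eta T,\eta\sqrt D\le2L^{-14}$. The three norms in part 1 are therefore $O(1/L)$.

**Step 5: Removing the parameterization.** Suppose that $\theta$ satisfies the hypothesis of part 2. By (14), $\|\nabla\Phi\|\le2L^{12}\epsilon\le\eta\kappa$. Put $z^\pm=\nabla_yF(u^\pm,y^\pm)$, so that $\|z^\pm\|\le CT$. Define
$$E_i:=\sqrt{d'}\,\partial_{\theta_i}\Phi=\mathrm{pl}'(\xi_i)+\eta L^2\big[\mathrm{saw}'(\xi_i)\langle v_i,z^+\rangle-\mathrm{saw}'(\xi_i+8)\langle v_i,z^-\rangle\big].$$
Let $I^+$ and $I^-$ be the sets of indices for which $\xi_i$ is within distance $2$ of $16\mathbb Z$ and of $8+16\mathbb Z$, respectively. Elsewhere $|\mathrm{pl}'|\ge1/C$. By (F1), the remaining indices form a fraction at most
$$C(\eta\kappa+\eta TL^2)^2=O(L^{-24}).$$

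So one of $I^\pm$ has at least $d'/3$ elements. Shifting all $\xi_i$ by $8$ and exchanging $u^\pm$ negates $\Phi$, so we may assume that it is $I^+$. Write $(u,y,z)=(u^+,y^+,z^+)$.

For $i\in I^+$, let $z_i=\langle v_i,z\rangle$. Then $E_i=\mathrm{pl}'(\xi_i)+\eta L^2z_i$. If $\mathrm{saw}(\xi_i)z_i<|z_i|$, these two summands do not have opposite signs, so $\eta L^2|z_i|\le|E_i|$. In all cases, therefore,
$$\mathrm{saw}(\xi_i)z_i\ge|z_i|-3|E_i|/(\eta L^2).$$
Sum this over $I^+$ and use (F2). Indices in $I^-$ do not contribute to $y$. By (F1), the other indices change $\langle z,y\rangle$ by $O(L^{-10})\|z\|$. We obtain
$$\langle z,y\rangle\ge\frac{L^2}{100}\|z\|-3\kappa,\qquad|\partial_uF(u,y)|\le\kappa.\tag{15}$$

**Step 6: One correct key forces its neighbor.** Write $z=\sum_t\gamma_t\mathbf c_t-\kappa y$, where the sum is over active nodes and
$$\gamma_t=\sum_{p:\,t(p)=t}\Big[\alpha_p\,g'(o_t)+\kappa\sum_{p'=p\pm1}\omega_{pp'}\big(\tilde g_{p'}+\tilde g'(o_t)\,o_{t(p')}\big)\Big].\tag{16}$$
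Let $\gamma_*=\max_t|\gamma_t|$. By (11), every active node satisfies
$$|\gamma_t-\kappa o_t|\le\|z\|+3L^{-4}\gamma_*.\tag{17}$$

Nodes with $o_t\notin[0.2,0.5]$ have $\gamma_t\ge0$, and their coefficients sum to at most $6\kappa$. Applying (17) to the other nodes gives $\gamma_*\le2\|z\|+6\kappa$. Consequently,
$$\langle z,y\rangle\le\tfrac32L\gamma_*+6\kappa\|y\|-\kappa\|y\|^2\le3L\|z\|+18L\kappa.$$
Comparing with (15) yields $\|z\|=O(\kappa/L)$. Then (17) gives
$$o_t=\gamma_t/\kappa+O(1/L)\quad\text{for every active }t.$$
In particular, every active $o_t$ is at least $-O(1/L)$: either $o_t\ge0.2$, or $\gamma_t\ge0$.

Choose $p$ with $u\in[p,p+1]$, so that $\omega_{p,p+1}(u)=1$. If $g_p>0$, then $\tilde g_p=1$. Unless $t(p+1)=0$, formula (16) then gives $\gamma_{t(p+1)}/\kappa\ge1-O(1/L)$. In either case $g_{p+1}=1$. The same argument applies with $p$ and $p+1$ exchanged. Hence
$$g_p=g_{p+1}=0\qquad\text{or}\qquad g_p=g_{p+1}=1.\tag{18}$$

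**Step 7: The path can stop only at node $T$.** The last sum in (13) has $u$-derivative $O(\kappa\|y\|)=O(1/L)$. So $\partial_uF$ is within $O(1/L)$ of a convex combination of $S_p$ and $S_{p+1}$, where
$$S_k=-1+2\widehat\nu(k)g_k-2\sum_{k'\notin T\mathbb Z:\ k'+\nu(k')=k}\nu(k')g_{k'}.$$
Here $\widehat\nu(k)=\nu(k)$ for $k\notin T\mathbb Z$. It equals $T$ when $t(k)=0$, and $0$ when $t(k)=T$.

If $g_k=0$, then $S_k\le-1$. If $t(k)\ne T$, the weights in the last sum are $1,2,\dots,\widehat\nu(k)/2$, and they total $\widehat\nu(k)-1$. In that case, $g_k=1$ implies $S_k\ge1$.

By (15), $|\partial_uF|\le\kappa$. In view of (18), this is possible only if $g_p=g_{p+1}=1$ and one of $t(p),t(p+1)$ equals $T$. Thus $\langle\mathbf c_{T,w_T},y\rangle\ge0.4$.

Let the list of $\theta$ consist of all $x$ with
$$\max\{\langle\mathbf c_{T,x},y^+\rangle,\langle\mathbf c_{T,x},y^-\rangle\}\ge0.4.$$
It contains $w_T$, and by (12) it has at most $L^5$ elements. ∎
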